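# The Price of Temporally Dependent Disturbances in Model-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy corrections simulate a new policy by adding the recorded errors of a real trajectory to a learned model. With the right model, this is exact for additive exogenous disturbances, however they depend on each other over time. We determine the cost of learning such a model for control, when the dynamics are nonlinear in the state and linear in the unknown parameters. Suppose that returns are Lipschitz in the disturbance, that all signals are bounded, and that the conditional mean of the disturbance lies in a known finite class. An optimistic form of on-policy corrections then finds an $\varepsilon$-optimal policy in a finite class with a number of rollouts that scales as $\kappa^2/\varepsilon^2$, where $\kappa$ bounds the gain of the process that generates the disturbance. This rate is optimal up to factors polynomial in the horizon $T$, until it reaches $2^{(1-\alpha)T}$ for any fixed $\alpha>0$. The lower bound holds with two actions, a plant of polynomial gain, and a disturbance whose law is known and mixes exactly in $O(\log T)$ steps. A correctly specified model can therefore save almost nothing over trying all $2^T$ action sequences. If each disturbance can be met twice, the dependence on $\kappa$ disappears.

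## 1 Introduction

Model-based reinforcement learning (RL) is data-efficient because a few parameters describe the effect of many policies. For nonlinear systems, its guarantees typically assume that the transition noise is independent over time, or at least unpredictable from the past (Osband & Van Roy, 2014; Kakade et al., 2020; Curi et al., 2020). Wind, waves, terrain and demand violate this assumption.

On-policy corrections (OPC), proposed by Fröhlich et al. (2022), are a natural tool for such environments. They take the randomness from whole recorded trajectories, which preserves its temporal structure. The learned model only has to predict what a change of policy would do. Fröhlich et al. analyze the on-policy error and leave the off-policy error to an assumption on model generalization. They also name global exploration and partial observability as limitations.

This leaves a basic question open. If the data supply the disturbances, can the rest of the model be learned efficiently? The difficulty is confounding: the current state depends on past disturbances, and so does the next disturbance.

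**Contributions.** We answer this question for dynamics that are linear in their parameters.

- For bounded signals, Lipschitz returns and a finite class containing the disturbance's conditional mean, optimistic OPC is sample-efficient. Its cost scales with the squared gain $\kappa^2$ of the disturbance generator (Theorem 1).
- No algorithm improves on $\kappa^2/\varepsilon^2$ by more than a polynomial in $T$, in a range that extends almost to the model-free cost $2^T$. This holds for a plant of polynomial gain and a known, rapidly mixing disturbance law (Theorem 2).
- The kernelized nonlinear regulator, which is polynomially learnable under independent Gaussian noise, becomes exponentially hard under 1-dependent noise with the same marginals (Theorem 3).
- Two rollouts per disturbance remove all assumptions on the disturbance law (Theorem 4).

**Related Work.** OPC builds on Abbeel et al. (2006) and on iterative learning control (ILC), where disturbances repeat across trials (Bristow et al., 2006). Reusing random inputs under given dynamics goes back to Ng & Jordan (2000); see also Buesing et al. (2019) and Sinclair et al. (2023). Alomar et al. (2023) learn simulators by requiring the inferred inputs to have a policy-independent law. Zhu & Yu (2026) use empirical residuals in offline RL, and Leon & Kara (2026) study control with non-i.i.d. noise that is inferred through a filter. For linear plants, regret guarantees are known even under adversarial disturbances (Simchowitz et al., 2020; Agarwal et al., 2021).

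The closest guarantee for nonlinear plants is that of Kakade et al. (2020), which needs independent Gaussian noise. Exponential lower bounds are known for general partially observed problems (Krishnamurthy et al., 2016), nonparametric Lipschitz dynamics (Maran et al., 2024) and imitation (Simchowitz et al., 2025). Our instances have far more structure: the state is observed, the parametrization is linear, and the disturbance is additive with a known law.

Our upper bound uses the prediction-error method (Ljung, 1999), least-squares confidence sets (Osband & Van Roy, 2014) and the elliptical potential argument (Abbasi-Yadkori et al., 2011; Du et al., 2021). Its new step reduces independent rollouts to rollouts that share a disturbance. Our lower bound borrows the idea of computing on masked values from secure computation (Kilian, 1988; Beaver, 1991).

## 2 Problem Statement and Background

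We consider episodes of length $T$ from a fixed initial state, with dynamics

$$s_{t+1}=f_{\theta^\star,t}(s_t,a_t)+w_t,\qquad f_{\theta,t}(s,a)=f_{0,t}(s,a)+\phi_t(s,a)\,\theta. \tag{1}$$

The functions $f_{0,t}$ and the matrix-valued features $\phi_t$ are known. The parameter $\theta^\star$ is an unknown element of a compact set $\Theta\subset\mathbb R^d$. The disturbances and the columns of $\phi_t$ lie in a subspace $\mathcal W$ of the Euclidean state space.

Each rollout draws a fresh sequence $w=(w_0,\dots,w_{T-1})$ from a law $\mu$ that does not depend on the actions. The entries of $w$ may be dependent. The learner observes the trajectory $\tau$ of states and actions, whose return $R(\tau)\in[0,1]$ is a known function of it.

Let $\Pi$ be a finite class of deterministic, possibly history-dependent policies. Write $R_\theta(\pi,w)$ for the return of $\pi$ under $f_\theta$ and $w$, and $\eta(\pi)=\mathbb E\,R_{\theta^\star}(\pi,w)$. A learner is *$\varepsilon$-optimal* if its output satisfies $\mathbb E\,\eta(\hat\pi)\ge\max_{\pi\in\Pi}\eta(\pi)-\varepsilon$ for every $\theta^\star\in\Theta$.

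Norms of sequences are Euclidean, and $\Phi(\tau)$ stacks the matrices $\phi_t(s_t,a_t)$.

**Assumption 1 (plant).** There are $B,\Gamma\ge1$ such that $\|\theta\|$, $\|\Phi(\tau)\|_{\rm op}$ and $\|\Phi(\tau)\theta\|$ are at most $B$ for all $\theta\in\Theta$ and all $\tau$, and

$$|R_\theta(\pi,w)-R_\theta(\pi,w')|\le\Gamma\|w-w'\|\qquad(\theta\in\Theta,\ \pi\in\Pi,\ w,w'\in\mathcal W^T).$$

The constant $\Gamma$ measures the usual compounding of errors through the plant.

**Disturbance Models.** A *predictor* $m$ is a sequence of maps $m_t:\mathcal W^t\to\mathcal W$. We write $m(w)=(m_t(w_{<t}))_t$ and call $I_m(w)=w-m(w)$ the innovations.

**Assumption 2 (disturbance).** Almost surely $\|w\|\le B$. A known finite class $\mathcal M$ contains a predictor with $m^\star_t(w_{<t})=\mathbb E[w_t\mid w_{<t}]$. For all $m\in\mathcal M$ and $w,w'\in\mathcal W^T$, we have $\|m(w)\|\le B$ and

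$$\kappa^{-1}\|w-w'\|\le\|I_m(w)-I_m(w')\|\le\kappa\|w-w'\|. \tag{2}$$

The left inequality says that the map from innovations to disturbances has gain at most $\kappa$. The right one affects only logarithmic factors.

Martingale differences have $\kappa=1$. A nonlinear autoregression whose Lipschitz constants, summed over lags, are at most $\rho<1$ has $\kappa\le1/(1-\rho)$. For a chaotic generator, $\kappa$ is exponential in $T$. The innovations need not be independent or identically distributed, and their law is not modeled.

## 3 Learning the Model behind the Corrections

We first express the off-policy error of OPC through a single quantity. We then show how to control this quantity and what doing so must cost.

### 3.1 Off-Policy Model Error

The correction terms of a trajectory are $c_\theta(\tau)=(s_{t+1}-f_{\theta,t}(s_t,a_t))_t$. Fix a reference policy $\pi_0\in\Pi$, and let $\tau_\pi(w)$ be the real trajectory of $\pi$ under $w$. Given reference rollouts $\hat\tau^1,\dots,\hat\tau^{N_0}$ of $\pi_0$, the OPC estimate and its mean are

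$$\hat\eta_\theta(\pi)=\frac1{N_0}\sum_{i=1}^{N_0}R_\theta\big(\pi,c_\theta(\hat\tau^i)\big),\qquad \tilde\eta_\theta(\pi)=\mathbb E\,\hat\eta_\theta(\pi).$$

**Lemma 1.** Let $X_\pi(w)=\Phi(\tau_\pi(w))-\Phi(\tau_{\pi_0}(w))$. Under Assumption 1,

$$|\tilde\eta_\theta(\pi)-\eta(\pi)|\le\mathbb E\min\{1,\ \Gamma\|X_\pi(w)(\theta-\theta^\star)\|\}.$$

*Proof.* Every model reproduces a trajectory when it is driven by that trajectory's own corrections. Hence $R(\tau_\pi(w))=R_\theta(\pi,c_\theta(\tau_\pi(w)))$. By (1),

$$c_\theta(\tau_\pi(w))-c_\theta(\tau_{\pi_0}(w))=X_\pi(w)(\theta^\star-\theta). \tag{3}$$

Apply Assumption 1 and take expectations. ∎

In particular, $\tilde\eta_{\theta^\star}=\eta$ for every $\mu$. However, (3) compares two policies under the *same* disturbance, and the learner never observes such a pair.

### 3.2 Combining Prediction Errors and Replay Buffer

We use the predictors to fit $\theta$ and the replay buffer to simulate. Let $\mathcal L_n(\theta,m)$ be the sum of $\|I_m(c_\theta(\tau))\|^2$ over the rollouts of iterations $1,\dots,n-1$ below. Define

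$$\Theta_n=\Big\{\theta\in\Theta:\ \min_m\mathcal L_n(\theta,m)\le\min_{\theta',m}\mathcal L_n(\theta',m)+\beta\Big\},\qquad \beta=100B^2\log\frac{8|\mathcal M|(3\kappa BN)^d}{\varepsilon}. \tag{4}$$

**Algorithm 1: Optimistic on-policy corrections**

1. Fill the replay buffer with $N_0$ rollouts of $\pi_0$.
2. For $n=1,\dots,N$:
   - Choose $(\theta_n,\pi_n)$ to maximize $\hat\eta_\theta(\pi)$ over $\Theta_n\times\Pi$.
   - Roll out $\pi_n$ and $\pi_0$ once each.
3. Return $\pi_n$ for a uniformly random $n$.

### 3.3 Theoretical Analysis

The notation $\tilde O$ hides constants and polylogarithmic factors in $d,B,\Gamma,\kappa,\log|\mathcal M|$ and $1/\varepsilon$.

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 with suitable $N_0,N$ is $\varepsilon$-optimal and uses

$$\tilde O\left(\frac{\kappa^2\,\Gamma^2B^2\,d\,(d+\log|\mathcal M|)+\log|\Pi|}{\varepsilon^2}\right)$$

rollouts. It does not need to know $\mu$.

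The proof is in Appendix A. Although $m(c_\theta(\tau))$ is nonlinear in $\theta$, no rank or eluder condition on $\mathcal M$ is needed. Exploration takes place in the $d$ parameters of the plant.

The factor $\kappa^2$ might look like an artifact, since OPC never simulates the disturbance generator. Our main result shows that it is unavoidable.

**Theorem 2.** For every $\alpha\in(0,1)$ there is a constant $C$ such that the following holds for all large $T$, all $\kappa\ge14T$ and all $\varepsilon\in(0,1/2]$. There is a system (1) with two actions, a convex set $\Theta$, and $\Pi$ the set of all action sequences, such that:

1. Assumptions 1 and 2 hold with this $\kappa$ and $|\mathcal M|=1$. The state dimension, $d$, $B$ and $\Gamma$ are at most $T^C$.
2. For every $\theta\in\Theta$ and $\pi\in\Pi$, the state trajectory is $T^C$-Lipschitz in $w$.
3. The past and future of $w$ are independent whenever at least $2\log_2T+6$ steps lie between them.
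4. Every $\varepsilon$-optimal learner, even one that knows $\mu$ and may use arbitrary policies, needs at least
$$T^{-C}\min\big\{\kappa^2/\varepsilon^2,\ 2^{(1-\alpha)T}\big\}$$
rollouts.

The proof is in Appendix B. In the range $\kappa^2/\varepsilon^2\le2^{(1-\alpha)T}$, Theorems 1 and 2 agree up to a polynomial in $T$.

At the upper end of this range, the model is almost useless. With two actions, uniformly random play and importance sampling need only $O(2^T\log|\Pi|/\varepsilon^2)$ rollouts in any environment (Kearns et al., 1999). The hardness comes from dependence alone: if $\mu$ is replaced by the product of its marginals over time, Theorem 1 applies to the same plant with $\kappa=1$.

The construction also applies to the kernelized nonlinear regulator $s_{t+1}=W\varphi(s_t,a_t)+w_t$, where features and rewards may be discontinuous. For independent $w_t\sim\mathcal N(0,I)$ and bounded features and rewards, Kakade et al. (2020) prove regret $\tilde O(\sqrt N)$ over $N$ episodes, with polynomial dependence on horizon and dimensions.

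**Theorem 3.** For every $\alpha\in(0,1)$ and all large $T$, there is a kernelized nonlinear regulator with two actions, returns in $[0,1]$, and dimensions, $\|W\|$ and $\sup\|\varphi\|$ polynomial in $T$, with the following properties. Each $w_t$ has law $\mathcal N(0,I)$, and $w_{<t}$ is independent of $w_{>t}$ for every $t$. Every learner that is $1/4$-optimal relative to all action sequences needs $2^{(1-\alpha)T}$ rollouts, even if it knows $\mu$.

The proof is in Appendix C. Finally, a minimal form of the repetition assumed in ILC removes the obstacle.

**Theorem 4.** Let Assumption 1 hold and let $\mu$ be arbitrary and unknown. Suppose that the two rollouts in each iteration of Algorithm 1 share their disturbance. Replace (4) by the set of $\theta\in\Theta$ for which every earlier pair has equal corrections. Then the algorithm is $\varepsilon$-optimal with $\lceil2d/\varepsilon\rceil$ pairs and a buffer of $\tilde O((d+\log|\Pi|)/\varepsilon^2)$ rollouts.

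Here $\kappa$ and $\mathcal M$ do not appear, and $\Gamma$ enters only logarithmically. The proof is in Appendix A.

### 3.4 Discussion

**Two kinds of compounding.** The gain $\Gamma$ describes how a small model error becomes a large prediction error. The gain $\kappa$ describes how a large model error can stay invisible. A wrong parameter changes the inferred disturbance, and the changed sequence may be just as plausible as the original. Mixing does not prevent this.

**Limitations.** Algorithm 1 assumes that the model class contains the true dynamics, and it is not computationally efficient in general. Theorem 1 is polynomial in $\Gamma$, which can be exponential in $T$ for unstable closed loops. The lower bounds are worst-case constructions with large polynomial factors. They do not say that typical colored noise is hard.

## 4 Illustrative Example

We illustrate the lower bound in modular arithmetic. Let $x_1,\dots,x_k$ be bits, where $x_j$ indicates whether the $j$-th block of actions matches a secret. We want to reveal $\prod_jx_j$ and nothing else. Each coordinate of the plant may use only one bit, because a function of one bit is automatically affine in it. The disturbance may use none.

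Let $p=k+1$ and index the coordinates of $\mathbb Z_p^p$ by $0,\dots,k$. Let $\mathbf 1_i$ be the unit vectors and $S\mathbf 1_i=\mathbf 1_{i+1}$ the cyclic shift. In round $j=0,\dots,k$, the disturbance supplies a mask $b_j\in\mathbb Z_p^p$ and the learner sees $o_j=b_j+v_j$. The plant's contributions are

$$v_0=(0,x_1,\dots,x_k),\qquad v_j=S^{\,x_j-o_{0,j}}\,q_{j-1}\quad(j\ge1), \tag{5}$$

where $q_0=S^{\,o_{0,1}+\dots+o_{0,k}}\mathbf 1_0$ and $q_j=o_j$ for $j\ge1$. Each coordinate of $v_j$ depends on earlier observations and at most one bit. After the last round, the disturbance reveals one symbol computed from its own past,

$$G(b)=\sum_{j=1}^k\Big(S^{-(b_{0,j+1}+\dots+b_{0,k})}\,b_j\Big)_k .$$

**Lemma 2.** For all masks and bits, $o_{k,k}-G(b)=\prod_jx_j$ in $\mathbb Z_p$.

*Proof.* Since $x_j-o_{0,j}=-b_{0,j}$, we have $q_j=b_j+S^{-b_{0,j}}q_{j-1}$. Unrolling gives

$$o_k=\mathbf 1_{x_1+\dots+x_k}+\sum_{j=1}^kS^{-(b_{0,j+1}+\dots+b_{0,k})}b_j.$$

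Coordinate $k$ of the first term is $1$ if all bits are $1$, and $0$ otherwise. ∎

With independent uniform masks, the observations are uniform whatever the bits are. The last symbol then reveals exactly their product.

Euclidean space has no wrap-around, so a bounded mask hides only a tiny shift. Appendix B therefore starts with a tiny shift and lets the disturbance magnify it into a rotation of a circle. The plant follows this rotation while keeping its own gain polynomial. The magnification is of order $\kappa$, and the information leaked per rollout is of order $\varepsilon^2/\kappa^2$, both up to polynomial factors.

## 5 Conclusion

For linearly parametrized dynamics, replayed trajectories and a learned model support global policy optimization under temporally dependent disturbances. Under our assumptions, the worst-case price is the squared gain of the disturbance generator, up to polynomial factors and nearly up to the cost of exhaustive search. Knowing the disturbance law does not remove this price, while meeting each disturbance twice does. The repetition assumed in ILC thus separates it exponentially from episodic RL.

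# Supplementary Material

## A Theoretical Analysis of Optimistic Corrections

### A.1 Properties of the Replay Buffer

**Lemma 3.** Under Assumption 1, a buffer of size $N_0=\tilde O((d+\log|\Pi|)/\varepsilon^2)$ ensures that $\zeta=\sup_{\theta,\pi}|\hat\eta_\theta(\pi)-\tilde\eta_\theta(\pi)|$ has $\mathbb E\zeta\le\varepsilon/8$.

*Proof.* Let $\tau$ be the trajectory simulated with $\theta$, $\pi$ and $c_\theta(\hat\tau)$. For any $\theta'\in\Theta$, its return equals $R_{\theta'}(\pi,c_{\theta'}(\tau))$, and

$$c_{\theta'}(\tau)-c_{\theta'}(\hat\tau)=(\Phi(\tau)-\Phi(\hat\tau))(\theta-\theta').$$

So $\theta\mapsto R_\theta(\pi,c_\theta(\hat\tau))$ is $2\Gamma B$-Lipschitz. Take a net $\mathcal N\subset\Theta$ of radius $\varepsilon/(64\Gamma B)$ and size at most $(1+128\Gamma B^2/\varepsilon)^d$. Hoeffding's maximal inequality gives

$$\mathbb E\zeta\le\varepsilon/16+\sqrt{\log(2|\Pi||\mathcal N|)/(2N_0)}.\qquad∎$$

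Let $\pi^\star$ be optimal in $\Pi$. If $\theta^\star\in\Theta_n$, then $\eta(\pi^\star)\le\hat\eta_{\theta^\star}(\pi^\star)+\zeta\le\hat\eta_{\theta_n}(\pi_n)+\zeta$. Therefore

$$\eta(\pi^\star)-\eta(\pi_n)\le2\zeta+\tilde\eta_{\theta_n}(\pi_n)-\eta(\pi_n). \tag{6}$$

### A.2 Properties of the Learned Model

For a candidate $g=(\theta,m)$, define

$$\xi=I_{m^\star}(w),\qquad D_{g,\pi}(w)=I_m\big(c_\theta(\tau_\pi(w))\big)-\xi,\qquad\mathcal E(g,\pi)=\mathbb E\|D_{g,\pi}(w)\|^2.$$

**Lemma 4.** With probability at least $1-\varepsilon/8$, the following holds for all $n\le N$. We have $\theta^\star\in\Theta_n$, and each $\theta\in\Theta_n$ has an $m\in\mathcal M$ such that $g=(\theta,m)$ satisfies

$$\sum_{i<n}\big[\mathcal E(g,\pi_i)+\mathcal E(g,\pi_0)\big]\le4\beta.$$

*Proof.* Fix $g$ and a rollout of $\pi$, and write $D=D_{g,\pi}(w)$. Its $t$-th entry is

$$\phi_t(s_t,a_t)(\theta^\star-\theta)+m_t^\star(w_{<t})-m_t(c_\theta(\tau)_{<t}).$$

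This is a function of $w_{<t}$, so $\mathbb E\langle\xi,D\rangle=0$. The excess loss $Z=\|\xi+D\|^2-\|\xi\|^2$ thus has mean $\mathcal E(g,\pi)$.

We have $\|\xi\|\le2B$ and $\|\xi+D\|\le4B$, hence $|Z|\le16B^2$ and $Z^2\le36B^2\|D\|^2$. Put $\lambda=1/(72B^2)$. Since $e^{-x}\le1-x+x^2$ on $[-1,1]$,

$$\mathbb Ee^{-\lambda Z}\le e^{-\lambda\mathcal E(g,\pi)/2}.$$

Consequently $\exp(\lambda\sum(\mathcal E/2-Z))$, with the sum over successive rollouts, is a nonnegative supermartingale.

Apply Ville's inequality and a union bound over $\mathcal M$ and a net of $\Theta$ of radius $1/(\kappa N)$. The net has at most $(3\kappa BN)^d$ points. By (2), passing to the nearest net point moves $D$ by at most $B/N$. This changes $Z$ by at most $8B^2/N$ and $\mathcal E/2$ by at most $6B^2/N$, and there are at most $2N$ rollouts. So with probability at least $1-\varepsilon/8$, for all $g$ and $n$,

$$\frac12\sum_{i<n}\big[\mathcal E(g,\pi_i)+\mathcal E(g,\pi_0)\big]\le\mathcal L_n(g)-\mathcal L_n(\theta^\star,m^\star)+\beta.$$

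The left side is nonnegative, which gives $\theta^\star\in\Theta_n$. For $\theta\in\Theta_n$ and its best predictor, the right side is at most $2\beta$. ∎

The next lemma converts errors on separate rollouts into errors under a shared disturbance. Let $\Sigma_\pi=\mathbb E[X_\pi^\top X_\pi]$.

**Lemma 5.** For all $g=(\theta,m)$ and $\pi\in\Pi$,

$$\|\theta-\theta^\star\|^2_{\Sigma_\pi}\le2\kappa^2\big[\mathcal E(g,\pi)+\mathcal E(g,\pi_0)\big].$$

*Proof.* Evaluate both trajectories at the same $w$. The true innovations cancel, so (2) and (3) give

$$\|X_\pi(w)(\theta-\theta^\star)\|\le\kappa\|D_{g,\pi}(w)-D_{g,\pi_0}(w)\|.$$

Square and take expectations. ∎

### A.3 Proof of Theorem 1

Work on the event of Lemma 4. Put $\Delta_n=\theta_n-\theta^\star$ and $V_n=I+\sum_{i<n}\Sigma_{\pi_i}$. Lemmas 4 and 5 give

$$\|\Delta_n\|_{V_n}^2\le4B^2+8\kappa^2\beta\le9\kappa^2\beta.$$

Let $u_n=\|V_n^{-1/2}\Sigma_{\pi_n}V_n^{-1/2}\|_{\rm op}$. Since also $\|\Delta_n\|^2_{\Sigma_{\pi_n}}\le16B^2\le9\kappa^2\beta$, we obtain

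$$\|\Delta_n\|^2_{\Sigma_{\pi_n}}\le9\kappa^2\beta\min\{1,u_n\}\le18\kappa^2\beta\log(1+u_n).$$

Now $\det V_{n+1}\ge(1+u_n)\det V_n$ and $\|\Sigma_\pi\|_{\rm op}\le4B^2$, so

$$\sum_{n\le N}\|\Delta_n\|^2_{\Sigma_{\pi_n}}\le18\kappa^2\beta d\log(1+4B^2N).$$

By (6), Lemmas 1 and 3, and the Cauchy–Schwarz inequality, the expected suboptimality is at most

$$\frac\varepsilon4+\frac\varepsilon8+\Gamma\kappa\sqrt{\frac{18\beta d\log(1+4B^2N)}N}.$$

This is at most $\varepsilon$ for some $N=\tilde O(\kappa^2\Gamma^2B^2d(d+\log|\mathcal M|)/\varepsilon^2)$. ∎

### A.4 Proof of Theorem 4

Let $w^n$ be the disturbance of pair $n$, and $X_n=X_{\pi_n}(w^n)$. By (3), $\Theta_n=\Theta\cap(\theta^\star+K_n)$ with $K_n=\bigcap_{i<n}\ker X_i$. In particular, $\theta^\star\in\Theta_n$.

Whenever $X_n(\theta_n-\theta^\star)\ne0$, the dimension of $K_n$ drops. This happens at most $d$ times. By Lemma 1, its conditional probability at iteration $n$ is at least $|\tilde\eta_{\theta_n}(\pi_n)-\eta(\pi_n)|$. By (6), the expected suboptimality is at most $\varepsilon/4+d/N\le\varepsilon$. ∎

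## B Proof of Theorem 2

### B.1 Setup

We may assume that $1/\varepsilon$ is an integer, by increasing $\varepsilon$ by less than a factor of two. Set

$$h=\min\{T,\lfloor\log_2(\kappa/(7T))\rfloor\}\ge1,\qquad L=\lfloor\log_2h\rfloor+2,\qquad J=\lceil2(\log_2T+3)/\alpha\rceil.$$

Let $k$ be the largest integer with $kJ+(k+1)(L+1)+1\le T$, and put $p=k+1$. Since $L+1\le\alpha J/2$, we have $kJ\ge(1-\alpha)T$ for large $T$.

Each step produces an output $y\in\mathbb C^p\cong\mathbb R^{2p}$. The state is a shift register holding all past outputs and actions, and $\mathcal W$ is the slot of the newest output. An episode has four phases:

1. idle steps, to fill the horizon;
2. $k$ blocks of $J$ actions, $a^{(1)},\dots,a^{(k)}\in\{0,1\}^J$;
3. rounds $j=0,\dots,k$, each with steps $l=0,\dots,L$;
4. a final step.

Outputs and disturbances are zero in the first two phases. Only the actions of the second phase have any effect.

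Let $\Theta$ be the product of $k$ probability simplices on $\{0,1\}^J$, so that $d=k2^J\le T^{O(1/\alpha)}$. Put $x_j=\theta_{j,a^{(j)}}$. A vertex of $\Theta$ encodes a secret in $\{0,1\}^{kJ}$, and $x_j$ then indicates whether block $j$ matches it.

Write $\mathrm e(u)=e^{2\pi iu}$, and let $\operatorname{clip}$ be the projection onto the unit disc. Define

$$h_l=\lfloor h/2^{l-1}\rfloor,\qquad M_l=p\,2^{h_l}\quad(1\le l\le L),\qquad M_0=M_1/\varepsilon.$$

Then $M_L=p$, and $M_l$ divides $M_{l-1}$. We use the maps

$$P_1(y)=\varepsilon\,\mathrm e(\operatorname{Re}y/\varepsilon),\qquad P_l(y)=\varepsilon\,\operatorname{clip}(y/\varepsilon)^{M_{l-1}/M_l}\quad(2\le l\le L).$$

They are bounded by $\varepsilon$. The map $P_1$ is $2\pi$-Lipschitz, and $P_l$ is $(M_{l-1}/M_l)$-Lipschitz for $l\ge2$.

**The disturbance.** For each round and each coordinate, draw an independent integer $U$ from

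$$\nu(u)=\frac2{M_0}\sin^2\frac{\pi u}{M_0},\qquad u=0,\dots,M_0-1.$$

The disturbances of this coordinate during the round are

$$w^{(0)}=U/M_0,\qquad w^{(l)}=P_l(w^{(l-1)})=\varepsilon\,\mathrm e(U/M_l)\quad(l\ge1).$$

The residues $U\bmod p$ of round $j$ form the mask $b_j$. They are uniform, because $\cos(2\pi u/M_0)$ sums to zero over each residue class. The final disturbance has first coordinate $\varepsilon\,\mathrm e(G(b)/p)$ and is otherwise zero. This law does not involve $\theta$.

**The plant.** Before round $j$, decode the step-$L$ outputs of all earlier rounds to their nearest points in $\varepsilon\,\mathrm e(\mathbb Z_p/p)$. This defines $o_0,\dots,o_{j-1}$. Let $\delta_j$ be the largest distance between one of these output coordinates and its decoded point, with $\delta_0=0$. Define a gate by

$$\gamma_j=p-j-p^2\delta_j/\varepsilon,\qquad\chi_j=\max\{0,\min\{1,\gamma_j\}\}.$$

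Compute $v_j$ from (5), with entries represented in $\{0,\dots,p-1\}$. For a coordinate with entry $v$, the outputs of the round are

$$y^{(0)}=w^{(0)}+\chi_j\frac v{M_0},\qquad y^{(l)}=w^{(l)}+\chi_j\big(1-\mathrm e(-v/M_l)\big)P_l(y^{(l-1)}). \tag{7}$$

The term added to the disturbance depends on at most one bit $x_i$. Extend it to $x_i\in[0,1]$ by linear interpolation. The dynamics then have the form (1), and all bounds involving $B$ hold with $B=O(T)$.

The final output equals the final disturbance. Let $y'$ be its first coordinate, and let $y''$ be coordinate $k$ of the last output of round $k$. The return is

$$R=\min\{2\varepsilon,\ (p/2)|y'-y''|\}.$$

### B.2 Properties of the Plant

**Lemma 6.** For every $\theta\in\Theta$ and every action sequence, the trajectory and the return are $T^{O(1)}$-Lipschitz functions of $w\in\mathcal W^T$.

*Proof.* Distinct points of $\varepsilon\,\mathrm e(\mathbb Z_p/p)$ are at least $4\varepsilon/p$ apart. If $\gamma_j\ge0$, then $\delta_j\le\varepsilon/p$, so the decoding is locally constant. If $\gamma_j<0$, the gate vanishes locally. The outputs are therefore continuous in $w$.

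For fixed $v$ and $\chi_j$, the Lipschitz constant of $y^{(l)}$ in $y^{(l-1)}$ is at most $4\pi$. This is immediate for $l=1$. For $l\ge2$, it is at most

$$\frac{2\pi p}{M_l}\cdot\frac{M_{l-1}}{M_l}=2\pi\,2^{h_{l-1}-2h_l}\le4\pi.$$

The factor multiplying $\chi_j$ in (7) has modulus at most $2\varepsilon$. Both bounds are preserved by interpolation in $x_i$.

Fix a sequence $\bar w$, and call round $j$ *critical* if $\gamma_j\in[0,1]$ at $\bar w$. Since $\delta_j$ is nondecreasing, $\gamma_{j+1}\le\gamma_j-1$. So at most two rounds are critical. In all other rounds, the gate is constant near $\bar w$.

Take two sequences near $\bar w$ whose coordinates differ by at most $\omega$, and put $K=(4\pi)^{L+1}=T^{O(1)}$. In a noncritical round, the outputs differ by at most $K\omega$. In a critical round, they differ by at most $K(\omega+2p^2E)$, where $E$ bounds the differences of earlier outputs. All outputs therefore differ by at most $(3p^2K)^2K\omega$.

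This local bound is uniform in $\bar w$, so it holds globally along line segments. The return is $p$-Lipschitz in the maximum norm of the outputs, and passing to Euclidean norms costs a polynomial factor. ∎

This proves Assumption 1 and item 2.

### B.3 Properties of the Disturbance

**Lemma 7.** Assumption 2 holds with one predictor and constant $7T2^h\le\kappa$. Item 3 also holds.

*Proof.* The conditional mean is zero in the first two phases, constant at step $0$ of each round, and $P_l(w^{(l-1)})$ at step $l\ge1$.

The final disturbance is a function of the step-$L$ disturbances. On their finite support this function is $(p/2)$-Lipschitz, since arguments are at least $4\varepsilon/p$ apart and values differ by at most $2\varepsilon$. Extend it with the same constant by Kirszbraun's theorem, and project its values onto the disc of radius $\varepsilon$. This defines $m^\star$. The map $I_{m^\star}$ has Lipschitz constant at most $1+2\pi2^h+p/2\le7T2^h$.

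For the inverse, any product of consecutive Lipschitz constants of the $P_l$ is at most $2\pi M_1/M_L=2\pi2^h$. The map from innovations to the disturbances before the final step thus has gain at most $2\pi(L+1)2^h$. Including the final step and using $p(L+1)\le T$, the gain is at most

$$(1+p/2)\,2\pi(L+1)2^h+1\le7T2^h.$$

For item 3, consider a gap of at least $2(L+1)$ steps between a past and a nonempty future. Note that $2(L+1)\le2\log_2T+6$. If the past ends before round $0$, it is deterministic. Otherwise the gap contains a whole round $j\ge1$. Given the other rounds, $G(b)$ is a constant plus one uniform coordinate of $b_j$. So the final disturbance and the rounds other than $j$ are mutually independent, which proves the claim. ∎

### B.4 Number of Rollouts

Let $\theta^\star$ be a vertex of $\Theta$ and let $w\sim\mu$. By induction over rounds and steps, (7) gives $\delta_j=0$, $\chi_j=1$ and

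$$y^{(0)}=\tilde U/M_0,\qquad y^{(l)}=\varepsilon\,\mathrm e(\tilde U/M_l),\qquad\text{where }\tilde U=U+v.$$

In particular, $o_j=b_j+v_j$. Let $z=\prod_jx_j$ indicate that the secret was played. By Lemma 2,

$$y'=\varepsilon\,\mathrm e((o_{k,k}-z)/p),\qquad y''=\varepsilon\,\mathrm e(o_{k,k}/p),\qquad R=2\varepsilon z.$$

The trajectory is thus a known function of the actions, the $p^2$ integers $\tilde U$, and $z$. An $\varepsilon$-optimal learner must output a policy that plays the secret with probability at least $1/2$.

Extend $\nu$ by zero to $\mathbb Z$. Since the sine is 1-Lipschitz, $\|\sqrt\nu-\sqrt{\nu(\cdot-1)}\|_2^2\le2\pi^2/M_0^2$. By the triangle inequality, for $0\le v<p$ the Hellinger affinity satisfies

$$\sum_u\sqrt{\nu(u)\nu(u-v)}\ge1-\frac{\pi^2p^2}{M_0^2}=1-\pi^2\varepsilon^24^{-h}. \tag{8}$$

Consider a learner with $N$ rollouts. Let $A$ be the event that the secret is played in one of these rollouts or by the output policy. We compare three laws of the interaction:

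- $\mathbb P_\theta$ is the true law.
- $\mathbb Q_\theta$ is the same, except that the final output is always computed with $z=0$.
- $\mathbb Q$ is like $\mathbb Q_\theta$, except that all $\tilde U$ are independent draws from $\nu$.

The first two agree until the secret is first played, so $\mathbb P_\theta(A)=\mathbb Q_\theta(A)$. The law $\mathbb Q$ does not depend on the secret. Averaged over secrets, therefore, $\mathbb Q(A)\le(N+1)2^{-kJ}$.

Under $\mathbb Q_\theta$, each $\tilde U$ has conditional law $\nu(\cdot-v)$, with $v$ determined by $\theta$ and the observed past. Since (8) holds for every history, integrating out the variables from last to first shows that the affinity of $\mathbb Q_\theta$ and $\mathbb Q$ is at least $1-Np^2\pi^2\varepsilon^24^{-h}$. Hence

$$\mathrm{TV}(\mathbb Q_\theta,\mathbb Q)\le\sqrt{2Np^2\pi^2\varepsilon^24^{-h}}.$$

An $\varepsilon$-optimal learner must then satisfy

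$$\frac12\le(N+1)2^{-kJ}+\sqrt{2Np^2\pi^2\varepsilon^24^{-h}}.$$

One of the two terms is at least $1/4$, so

$$N\ge\min\left\{\frac{2^{kJ}}4-1,\ \frac{4^h}{320\,p^2\varepsilon^2}\right\}.$$

Item 4 follows from $kJ\ge(1-\alpha)T$, $p\le T$ and $2^h\ge\min\{2^T,\kappa/(14T)\}$. ∎

## C Proof of Theorem 3

**Setup.** Use the four phases and the parameters $\theta$ of Appendix B, but let each round be a single step. Take $J=\lceil4/\alpha\rceil$ and the largest odd $k$ with $kJ+k+2\le T$. Then $p=k+1$ is even, and $kJ\ge(1-\alpha/2)T$ for large $T$. Put $\iota=4^{-T}$.

The state consists of an output $y\in\mathbb R^p$ and a memory. The memory holds the time, the past actions and the past symbols $o_j$, each multiplied by $T$. All coordinates are disturbed.

At every step, the dynamics round each memory entry to its nearest admissible value and write the updated record. After round $j$, they record $o_j=\lfloor y/\iota\rfloor\bmod p$. The mean of the next output is $\iota v_j$ in round $j$, with $v_j$ from (5), and zero at all other steps.

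These dynamics have the form $f_0+\phi\theta$. Listing the entries of $f_0$ and $\phi$ in a vector $\varphi$ gives the form $W\varphi$, with polynomial dimensions and norms.

Let $b_j=\lfloor w^y/\iota\rfloor\bmod p$, where $w^y$ is the output disturbance of round $j$. Then $o_j=b_j+v_j$. All disturbance coordinates are independent standard Gaussians, with one exception: the sign of the first output coordinate at the final step is set to $(-1)^{G(b)}$. The return is $1$ if this sign differs from $(-1)^{o_{k,k}}$, as read from the memory, and $0$ otherwise.

**The disturbance law.** For a standard Gaussian $g$, the parity of $\lfloor g/\iota\rfloor$ is uniform, because $\lfloor-u\rfloor=-\lfloor u\rfloor-1$ for noninteger $u$. So for each $j\ge1$, the parity of $G(b)$ is uniform given all disturbances before the final step other than that of round $j$. The final disturbance is therefore $\mathcal N(0,I)$, and deleting any round $j\ge1$ leaves independent disturbances. The disturbances before round $0$ are independent of all others. Together, these facts show that $w_{<t}$ is independent of $w_{>t}$ for every $t$.

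**Number of rollouts.** A rounding error occurs in a rollout with probability at most $T^{O(1)}e^{-T^2/8}$. Without one, Lemma 2 shows that the return is $1$ exactly when the secret is played.

Consider a reference process with error-free record keeping, the same memory noise, output means equal to zero, and final sign $(-1)^{o_{k,k}}$. It does not depend on the secret. In each round, the two output laws are within total variation distance $\iota p^2$. Until the secret is played, the processes can thus be coupled with failure probability at most $T^34^{-T}+T^{O(1)}e^{-T^2/8}$ per rollout.

For $N\le2^T$ rollouts, the output policy therefore plays a uniformly random secret with probability at most $(N+1)2^{-kJ}+o(1)$. A $1/4$-optimal learner needs this probability to be at least $3/4-o(1)$. Hence $N\ge2^{(1-\alpha)T}$ for large $T$. ∎
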